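\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Minimax Risk for Shared Singular Subspaces\\ at Small Linear Rank and Noncritical Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
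\maketitle

\begin{abstract}
We study the estimation of a left singular subspace shared by $k$ noisy matrices when the shared and unshared ranks grow linearly with the dimension. The noise is Gaussian, $k$ is fixed, and the dimensions are proportional. The signal consists of many copies of finitely many irreducible patterns. A pattern specifies singular values and angles, so the unshared vectors need not be orthogonal. We determine the limit of the minimax $\sin\Theta$ risk, including its constant, when the total rank is at most a small constant fraction of the dimension and the noise level stays away from finitely many explicit critical values. The fraction depends on the patterns, the aspect ratios and the distance to these values. The same conclusion holds at every linear rank if the noise is sufficiently small or sufficiently large. The limit is approached by polynomial-time estimators that are given only the noise level and the shared dimension. Their limit satisfies a closed matrix equation, which resembles a weighted stacked singular value decomposition with matrix weights. For the remaining ranks and noise levels we prove the equation, but we prove optimality only among polynomial estimators of bounded degree, for squared error in the shared projector.
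\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} integration often begins with several matrices measured on the same rows and the hope that some of their singular directions agree. For one matrix, the accuracy of estimated singular subspaces is well understood through perturbation bounds and matching lower bounds \cite{wedin,caizhang}. For several matrices, one must also decide how to combine them and how to separate shared variation from variation specific to one matrix \cite{jive,ajive}.

Ma and Ma \cite{mama} gave a minimax theory for this problem. They studied Stack-SVD, the singular value decomposition of the concatenated data, and proved that it is rate-optimal under complete sharing when the dimensions are comparable or the signal is strong. Under partial sharing they obtained optimal rates for a fixed shared rank, assuming gaps between the shared and unshared singular values of the stacked signal. Their discussion asks for adaptive optimal estimators. It also observes that nearly aligned unshared vectors carry common information which their procedures leave unused. Behind both points is one question: \emph{what is the best way to combine the matrices, and what error does it leave?}

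Later work answers this in two ways. One line gives rates up to constants or logarithms, in models of increasing generality \cite{yangma,lilyu,bcsi,agterberg}. For example, Song, Yang and Ma \cite{bcsi} find the minimax rate for two matrices with strong signals and comparable ranks, which may be proportional to the dimension. The other line gives exact constants at fixed rank. It includes the optimal weights for Stack-SVD \cite{baharav,hong}, sharp thresholds for multi-view spiked models \cite{yangsenlu}, and Bayes formulas for matrix tensor products \cite{reeves}. To our knowledge, neither line gives the exact risk when the rank is a positive fraction of the dimension, however small that fraction is.

At linear rank, exact answers are available for a single matrix. There the optimal estimator keeps the observed singular vectors and changes only the singular values \cite{ledoit,bun,troiani,pourkamali}. The Bayes risk can be computed from the asymptotics of Harish-Chandra--Itzykson--Zuber integrals \cite{gz}, and Semerjian \cite{semerjian} recovered the symmetric-matrix estimator as a limit of optimal polynomials. With two or more matrices these tools no longer suffice. The Gram matrices $Y_jY_j^T$ do not commute, so there is no basis in which to shrink. The posterior is a multi-matrix orthogonal integral, and the general theory of such integrals requires small coupling \cite{cgm}, which here means large noise.

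We consider the model
\begin{equation}\label{model}
Y_j=X_j+\sigma Z_j\in\R^{n\times p_j},\qquad j=1,\dots,k,
\end{equation}
where the entries of $Z_1,\dots,Z_k$ are independent $N(0,1/n)$ variables, $k$ and $\sigma>0$ are fixed, and $p_j/n\to c_j\in(0,\infty)$. The signal is built from finitely many irreducible patterns, each repeated a number of times proportional to $n$; see Section \ref{sec:space}. The target is the intersection of the column spaces of $X_1,\dots,X_k$. In this setting our contributions are the following.

\begin{itemize}
\item We find the exact limiting minimax risk when the rank is a small fraction of $n$, at all noise levels outside small neighborhoods of the fixed-rank detection thresholds. Some patterns may be above their thresholds while others are below. No gap in the stacked spectrum is required, and the signal Gram matrices need not commute. For small or large noise the result holds at every linear rank (Theorem \ref{thm:main}).
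\item We give polynomial-time estimators whose risks approach this limit without knowledge of the singular values, the angles or the unshared ranks. At every linear rank and noise level, they approach the best squared error that bounded-degree polynomials can achieve for the shared projector (Theorem \ref{thm:poly}).
\item We prove a closed equation for the limiting estimator, valid at every linear rank and noise level (Theorem \ref{thm:eq}). It states that the inverse of each fitted second-moment matrix is a quadratic function of the corresponding pattern.
\item We reduce optimality among all estimators to one operator inequality (Proposition \ref{prop:cert}). The argument does not evaluate a partition function.
\end{itemize}

Section \ref{sec:main} states the minimax results and Section \ref{sec:eq} the equation. Section \ref{sec:tools} describes the tools for the lower bound. Section \ref{sec:disc} discusses what remains open. Proofs are in the Appendix.

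\subsection{Notation}
We put $p_0=n$ and $c_0=1$, and call $v\in\{0,\dots,k\}$ a \emph{block}. We write $v\sim v'$ if exactly one of $v,v'$ is $0$. The projector of $\R^{p_0}\oplus\dots\oplus\R^{p_k}$ onto block $v$ is $E_v$, and $E_v'=\sum_{v'\sim v}E_{v'}$. The symmetric dilation of the stacked data is
\[
\bY=\begin{pmatrix}0&(Y_1~\cdots~Y_k)\\(Y_1~\cdots~Y_k)^T&0\end{pmatrix},
\]
and $\bX,\bZ$ are defined in the same way. For random matrices, $\ip{F}{G}_n=n^{-1}\E\tr(F^TG)$, with norm $\|\cdot\|_n$. The orthogonal projector onto a closed subspace $\cS$ is $P_\cS$, and $\delta_{st}$ is the Kronecker symbol. The constant $C$ may change between occurrences.

\section{Exact Minimax Estimation at Linear Rank}\label{sec:main}

\subsection{The parameter space}\label{sec:space}

A \emph{pattern} is a tuple $a=(a_1,\dots,a_k)$ of fixed matrices $a_j\in\R^{d_0\times d_j}$, where the integers $d_v=d_v(a)\ge0$ are not all zero. The structures considered in \cite{mama} give the basic examples.
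\begin{itemize}
\item A shared singular vector has all $d_v=1$. The number $a_j>0$ is its singular value in $X_j$.
\item An unshared vector of $X_j$, orthogonal to all other signal vectors, has $d_0=d_j=1$ and all other $d_v=0$.
\item Two unshared vectors of $X_1$ and $X_2$ at angle $\phi\in(0,\pi/2)$ have $d_0=2$ and $d_1=d_2=1$, with $a_1=\alpha(1,0)^T$ and $a_2=\beta(\cos\phi,\sin\phi)^T$ for some $\alpha,\beta>0$.
\item The \emph{null pattern} $0_v$ has $d_v=1$ and all other dimensions zero. It describes a direction in block $v$ with no signal.
\end{itemize}

Let $\cP$ be a finite family of patterns. Let $A_a$ be the symmetric dilation of $(a_1~\cdots~a_k)$. Its rows and columns are indexed by a set $S_a$ of $\sum_vd_v(a)$ \emph{slots}, and $v(s)$ denotes the block of slot $s$. Put $A=\bigoplus_{a\in\cP}A_a$.

We assume throughout that $\cP$ is \emph{reduced}: the matrix $A$ and the projectors onto the slots of each block generate the algebra $\bigoplus_a\R^{S_a\times S_a}$. This says that no pattern splits into smaller ones, even over $\mathbb C$, and that no two patterns are rotations of each other. Any finite family of distinct examples from the list above is reduced.

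Choose multiplicities $n_a$ with $\sum_ad_v(a)n_a=p_v$ and $n_a/n\to\mu_a>0$. The parameter space is
\begin{equation}\label{space}
\mathscr F_n=\Big\{(X_1,\dots,X_k):\ X_j=U\Big(\bigoplus_{a\in\cP}a_j\otimes I_{n_a}\Big)V_j^T,\ \ U\in O(n),\ V_j\in O(p_j)\Big\}.
\end{equation}
Let the columns of $U_r$ be an orthonormal basis of $\bigcap_j\operatorname{col}(X_j)$, and put $P=U_rU_r^T$. We assume $r/n\to\rho>0$. Only the rotations vary in \eqref{space}. A lower bound over $\mathscr F_n$ therefore applies even to estimators that know all singular values and angles.

For a non-null pattern define its \emph{critical noise level} by
\begin{equation}\label{crit}
\sigma_a=\Big\|\sum_{j=1}^k c_j^{-1}(a_ja_j^T)\otimes(a_ja_j^T)\Big\|^{1/4}.
\end{equation}
For a shared singular vector, $\sigma_a^4=\sum_ja_j^4/c_j$. This is the fixed-rank detection threshold of optimally weighted Stack-SVD \cite{baharav}.

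\subsection{An adaptive polynomial estimator}

We regress $P$ on products of the observed Gram matrices. For one matrix, this use of polynomial regression appears in \cite{semerjian}. Let $\mathcal W_D$ be the set of products $Y_{j_1}Y_{j_1}^T\cdots Y_{j_d}Y_{j_d}^T$ with $0\le d\le D$. The regression needs the inner products of $P$ with these products. They can be estimated in two steps.

First, $P$ is a limit of polynomials in the signal that do not depend on $\cP$. Put
\[
q_m(X)=(\Pi_{1,m}\cdots\Pi_{k,m})^m,\qquad \Pi_{j,m}=I-(I-X_jX_j^T/m)^{m^2}.
\]
As $m\to\infty$, $\Pi_{j,m}$ converges exponentially fast to the projector onto $\operatorname{col}(X_j)$. Cyclic products of projectors converge to the projector onto the intersection. Since there are finitely many patterns, $\|q_m(X)-P\|\to0$ uniformly in $n$.

Second, mixed moments of signal and data can be recovered from the data alone, by free deconvolution. Let $\tau(w)$ be the limit of $n^{-1}\tr w$ for a monomial $w$ in $\bX,\bZ,E_0,\dots,E_k$. These limits exist in $L^2$ by Proposition \ref{prop:path} below, and Gaussian integration by parts gives
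\begin{equation}\label{wick}
\tau(\bZ w)=\sum_{w=w_1\bZ w_2}\ \sum_{v\sim v'}\tau(E_vw_1)\,\tau(E_{v'}w_2).
\end{equation}
This recursion expresses every mixed moment through the moments of $(\bX,E_v)$. In particular, a moment of $(\bY,E_v)$ equals the same moment of $(\bX,E_v)$ plus a polynomial in $\sigma^2$ and moments of lower degree. Solving this triangular system gives polynomials $\Phi_{m,w}$, independent of $\cP$ and $\mu$, that compute $\tau(q_m(X)^Tw)$ from $\sigma^2$ and the moments of $(\bY,E_v)$.

\begin{algorithm}[h]
\caption{Polynomial estimator of the shared subspace}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Y_1,\dots,Y_k$, $\sigma$, $r$, and integers $D,m$
\STATE Compute $\hat G_{w,w'}=n^{-1}\tr(w^Tw')$ for $w,w'\in\mathcal W_D$.
\STATE Compute $\hat g_w$ by evaluating $\Phi_{m,w}$ at the empirical moments of $(\bY,E_v)$.
\STATE Put $\hat\beta=\hat G^{+}\hat g$, and let $\hat W_{D,m}$ be the symmetric part of $\sum_w\hat\beta_ww$.
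\RETURN the top $r$ eigenvectors $\hat U_{D,m}$ of $\hat W_{D,m}$, with ties broken uniformly at random.
\end{algorithmic}
\end{algorithm}

For fixed $k,D,m$, the algorithm uses a bounded number of matrix products and one eigendecomposition.

\subsection{Minimax upper and lower bounds}

The risk is expressed through the large-$n$ limit of the model. Let $\mathsf u_{s,i}$ be the column of $U$ or $V_j$ that carries slot $s$ in the $i$-th copy of its pattern. For slots $s,t$ of the same pattern put
\[
e_{st}=\sum_i\mathsf u_{s,i}\mathsf u_{t,i}^T .
\]
Then $\bX=\sum_{s,t}A_{st}e_{st}$ and $\sum_se_{ss}=I$. The projector $P$ is also a linear combination of the $e_{st}$.

The joint moments of $(e_{st},\bZ)$ converge to those of operators in a von Neumann algebra with trace $\tau$. Section \ref{sec:tools} constructs these operators, and we keep the same symbols for them. Let $\cN$ be the subalgebra generated by $\bY,E_0,\dots,E_k$. Let $\mathcal E$ be the orthogonal projection onto $\cN$ for the inner product $\tau(x^*x')$. Define
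\begin{equation}\label{risk}
W=\mathcal E(P),\qquad \mathcal R=1-\frac1\rho\int_0^\rho\lambda_W(x)\,dx ,
\end{equation}
where $\lambda_W:(0,1)\to[0,1]$ is the decreasing quantile function of the spectral distribution of $W$ in block $0$.

Concretely, $W$ is the $L^2$ limit of the least-squares fits $W_D$ of $P$ on $\mathcal W_D$. The coefficients and moments of $W_D$ are computed from \eqref{wick}. We write $W_D(Y)$ for this polynomial evaluated at the observed matrices.

\begin{theorem}\label{thm:main}
Fix a reduced family $\cP$ and aspect ratios $c_1,\dots,c_k$. There are constants $0<\sigma_-<\sigma_+<\infty$ and, for each $\kappa>0$, a constant $\epsilon(\kappa)>0$, depending only on these data, with the following property. Suppose that \eqref{model} holds and that either
\begin{enumerate}
\item[(i)] $\mu_a\le\epsilon(\kappa)$ and $|\sigma-\sigma_a|\ge\kappa$ for every non-null $a\in\cP$, or
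\item[(ii)] $\sigma\notin[\sigma_-,\sigma_+]$.
\end{enumerate}
Then
\begin{equation}\label{lower}
\lim_{n\to\infty}\ \inf_{\tilde U}\sup_{X\in\mathscr F_n}\frac1r\E\|\sin\Theta(U_r,\tilde U)\|_F^2=\mathcal R ,
\end{equation}
where the infimum is over all estimators. Algorithm \ref{alg} satisfies
\begin{equation}\label{upper}
\lim_{D\to\infty}\limsup_{m\to\infty}\limsup_{n\to\infty}\ \sup_{X\in\mathscr F_n}\frac1r\E\|\sin\Theta(U_r,\hat U_{D,m})\|_F^2=\mathcal R .
\end{equation}
Moreover, if $U,V_1,\dots,V_k$ are independent and Haar distributed, then
\begin{equation}\label{post}
\lim_{D\to\infty}\lim_{n\to\infty}\big\|\E[P\mid Y]-W_D(Y)\big\|_n=0 .
\end{equation}
\end{theorem}

In (i) the rank fractions are fixed positive numbers. The conclusion is an exact equality at those fractions, with no error term depending on $\epsilon$. In (ii) the thresholds do not depend on the rank fractions.

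The estimator is not told the angles between unshared vectors, while the lower bound allows them to be known. Under (i) or (ii), the estimator therefore extracts asymptotically all the information about $U_r$ that nearly aligned unshared vectors contain.

Without these conditions we have optimality in a smaller class. Let $\mathscr D_D$ be the set of $n\times n$ matrix estimators whose entries are polynomials of degree at most $2D$ in the entries of the data. Their coefficients may depend on $n$ and on $\mathscr F_n$.

\begin{theorem}\label{thm:poly}
In model \eqref{model}--\eqref{space}, for every $\sigma>0$ and all rank fractions,
\[
\lim_{D\to\infty}\lim_{n\to\infty}\ \inf_{\tilde P\in\mathscr D_D}\sup_{X\in\mathscr F_n}\frac1n\E\|\tilde P-P\|_F^2=\rho-\tau(W^2).
\]
As $n\to\infty$, the error $n^{-1}\|\hat W_{D,m}-P\|_F^2$ converges in probability. Its limit tends to $\rho-\tau(W^2)$ as $m\to\infty$ and then $D\to\infty$.
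\end{theorem}

\section{A Closed Equation for the Limiting Estimator}\label{sec:eq}

\subsection{General patterns}

Define $\Gamma_{st}=\mathcal E(e_{st})$, $\Gamma_a=(\Gamma_{st})_{s,t\in S_a}$ and $\bM=\mathcal E(\bX)$. By linearity,
\begin{equation}\label{constraints}
\sum_s\Gamma_{ss}=I,\qquad \bM=\sum_{s,t}A_{st}\Gamma_{st},
\end{equation}
and $W$ is a linear combination of the $\Gamma_{st}$. We regard $\Gamma_a$ as an operator matrix whose $(s,t)$ entry maps block $v(t)$ to block $v(s)$. Under the conditions of Theorem \ref{thm:main}, it is the limit of the posterior second-moment matrix of the singular vectors in pattern $a$; see Proposition \ref{prop:cert}.

\begin{theorem}\label{thm:eq}
In model \eqref{model}--\eqref{space}, for every $\sigma>0$ and all rank fractions, each $\Gamma_a$ is invertible. There are positive operators $\Lambda_v\in E_v\cN E_v$, the same for all patterns, such that
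\begin{equation}\label{eq}
\sigma^2\mu_a(\Gamma_a^{-1})_{st}=
\begin{cases}
\delta_{st}\Lambda_v+(A^2)_{st}E_v, & v(s)=v(t)=v,\\[2pt]
-A_{st}\,E_{v(s)}(\bY+\bM)E_{v(t)}, & v(s)\ne v(t).
\end{cases}
\end{equation}
\end{theorem}

Together, \eqref{constraints} and \eqref{eq} form a finite system of equations for $(\Gamma_a,\Lambda_v,\bM)$ in terms of $\bY$. We do not claim that the system has only one solution. Algorithm \ref{alg} does not need to solve it.

\subsection{Comparison with Stack-SVD}

The equation is simplest when the unshared vectors are orthogonal, so that $d_0(a)\le1$ for every pattern. A pattern with $d_0(a)=1$ is then a list of singular values $a_j\ge0$, where $a_j=0$ means that the vector is absent from $X_j$. Let $W_a$ be the entry of $\Gamma_a$ at the slot in block $0$, and put $M_j=E_0\bM E_j$.

\begin{corollary}\label{cor}
For such a pattern,
\begin{equation}\label{schur}
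W_a=\sigma^2\mu_a\Big[\Lambda_0+\sum_{j}a_j^2I-\sum_{j:\,a_j>0}a_j^2\,(Y_j+M_j)(\Lambda_j+a_j^2I)^{-1}(Y_j+M_j)^T\Big]^{-1}.
\end{equation}
The operator $W$ is the sum of $W_a$ over the patterns with all $a_j>0$.
\end{corollary}

When there is no signal, $M_j=0$ and $\Lambda_v=\sigma^2c_vI$. Substituting these values formally in \eqref{schur} gives a resolvent of
\[
\sum_j\frac{a_j^2}{a_j^2+\sigma^2c_j}\,Y_jY_j^T .
\]
This is the optimally weighted stack of \cite{baharav,hong}. At linear rank, \eqref{schur} differs from it in three ways. The scalar weights become matrices. Each $Y_j$ is shifted by its own fitted signal. Finally, the common operators $\Lambda_v$ couple all patterns, shared and unshared, through the constraint $\sum_s\Gamma_{ss}=I$.

For a single symmetric matrix, the analogue of \eqref{schur} is the known Lorentzian formula for eigenvector overlaps, which comes from subordination \cite{biane,bun}.

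\section{Technical Tools for the Minimax Lower Bound}\label{sec:tools}

We expand an arbitrary equivariant estimator along self-avoiding paths. Equivariance forces linear relations among its coefficients. We then show that, under one operator inequality, solutions of these relations predict the signal no better than polynomials do.

The Hilbert space below is the usual Fock space of an operator-valued semicircular system \cite{shlyakhtenko}, and self-avoiding sums are familiar from low-degree estimation \cite{hopkins}. The relations are a form of the conditions satisfied by Taylor coefficients of noncommutative functions \cite{kvv}. The shift operators in the Appendix are closely related to Voiculescu's free difference quotient \cite{voiculescu}.

\subsection{The path space}

A \emph{path} of degree $d$ is a formal expression
\[
\omega=e_{s_0t_0}\,z\,e_{s_1t_1}\,z\cdots z\,e_{s_dt_d},
\]
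where $s_l,t_l$ are slots of one pattern $a^l$ and $v(t_{l-1})\sim v(s_l)$. Let $H$ be the real Hilbert space in which the paths form an orthogonal basis with $\|\omega\|^2=\prod_l\mu_{a^l}$. We write $f[\omega]$ for the coefficient of $\omega$ in $f\in H$.

The symbol $e_{st}$ acts on $H$ by multiplying the first letter, with $e_{st}e_{s't'}=\delta_{ts'}e_{st'}$. Put $E_v=\sum_{v(s)=v}e_{ss}$ and
\[
\Omega=\sum_se_{ss}\in H,\qquad \ell\omega=\sum_{s:\,v(s)\sim v(s_0)}e_{ss}z\omega,\qquad \bZ=\ell+\ell^*,\qquad \tau(x)=\ip{x\Omega}{\Omega}.
\]
The operator $\ell^*$ kills paths of degree zero, and $\ell^*(e_{st}z\omega)=\delta_{st}\mu_a\omega$ for $s,t\in S_a$.

To each path we attach a random matrix. In the basis $\mathsf u_{s,i}$, let
\[
\omega_n=\sum_{i_0,\dots,i_d}\Big(\prod_{l=1}^d\bZ_{(t_{l-1},i_{l-1}),(s_l,i_l)}\Big)\mathsf u_{s_0,i_0}\mathsf u_{t_d,i_d}^T .
\]
Here $i_l$ ranges over the copies of $a^l$, and all $d+1$ copies are distinct. Extend $\omega\mapsto\omega_n$ linearly.

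\begin{proposition}\label{prop:path}
The matrices $\omega_n$ are orthogonal for $\ip{\cdot}{\cdot}_n$, and $\|\omega_n\|_n\to\|\omega\|$. For every polynomial $q$ in $(e_{st},\bZ)$, the corresponding random matrix $q^{(n)}$ satisfies $\|q^{(n)}-(q\Omega)_n\|_n\to0$. Also $n^{-1}\tr q^{(n)}\to\tau(q)$ in $L^2$.
\end{proposition}

It follows that $\tau$ is a trace. The vector $\Omega$ is cyclic, so $H$ is the $L^2$ space of the algebra generated by $(e_{st},\bZ)$. Taking adjoints acts on $H$ by the reversal $J$ of paths, and right multiplication by $x$ is $Jx^*J$.

Let $N$ be the closure of $\cN\Omega$. We use three standard facts \cite{ap}, whose real versions follow by complexification. The map $\mathcal E$ is a conditional expectation onto $\cN$. The compression $P_Nx|_N$ is left multiplication by $\mathcal E(x)$. Every bounded operator on $N$ that commutes with right multiplication by $\cN$ belongs to $\cN$.

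\subsection{Relations satisfied by every equivariant estimator}

Let $K\subset H$ be the closed subspace defined by
\begin{equation}\label{rel}
\sigma\big(\delta_{ss'}f[\alpha e_{tt'}\beta]-\delta_{tt'}f[\alpha e_{ss'}\beta]\big)
=\sum_uA_{tu}f[\alpha e_{ss'}ze_{ut'}\beta]-\sum_uA_{s'u}f[\alpha e_{su}ze_{tt'}\beta].
\end{equation}
The relation is imposed whenever $v(s')=v(t)$ and both $\alpha e_{ss'}$ and $e_{tt'}\beta$ are paths. The strings $\alpha$ and $\beta$ may be empty, and terms with a zero scalar factor are omitted. Reversal maps this set of relations to itself, so $JK=K$.

Call a matrix-valued function $F$ \emph{equivariant} if $F(O\bY O^T)=OF(\bY)O^T$ for all $O\in O(p_0)\times\dots\times O(p_k)$.

\begin{proposition}\label{prop:rel}
Let $F_n$ be bounded, measurable and equivariant, with $\sup_n\|F_n(\bY)\|_n<\infty$. Every subsequence has a further subsequence along which, for some $f\in K$,
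\[
\ip{F_n(\bY)}{\omega_n}_n\to\ip{f}{\omega}\quad\text{for every path }\omega .
\]
\end{proposition}

\subsection{A criterion for optimality}

For $b\in\cN$ define
\begin{equation}\label{xi}
\Theta_{us}=b\,\Gamma_{us}-\sum_tA_{ut}\Gamma_{ts},\qquad
\Xi_a(b)=\frac1{\mu_a}\sum_{u,s\in S_a}\Theta_{us}^*\Theta_{us},\qquad \Xi(b)=\sum_{a\in\cP}\Xi_a(b).
\end{equation}

\begin{proposition}\label{prop:cert}
Suppose that $\Xi(b)\preceq\sigma^2I$ for some $b\in\cN$. Then, under the Haar prior, for all $s,t$ in one pattern and every polynomial $q$ in $\bY,E_0,\dots,E_k$,
\[
\lim_{n\to\infty}\big\|\E[e_{st}\mid Y]-q^{(n)}\big\|_n=\|(\Gamma_{st}-q)\Omega\| .
\]
\end{proposition}

The hypothesis involves only the limits of polynomial regressions. The conclusion is that these regressions approximate the posterior means. We prove Theorem \ref{thm:main} by constructing $b$ from Theorem \ref{thm:eq}.

\section{Discussion}\label{sec:disc}

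Theorem \ref{thm:main} leaves two regions open. One consists of the neighborhoods of the critical levels $\sigma_a$. The other is the region where the noise is moderate and the rank fraction is not small. We expect \eqref{lower} to hold in both, but we have not proved it.

The proof shows where the difficulty lies. By \eqref{energy} and \eqref{adj} below, the inequality $\Xi(b)\preceq\sigma^2I$ always holds with $b$ replaced by a certain operator $\eta$ on $N$. That operator does not belong to $\cN$. When $k=1$, the algebra $\cN$ is of type I, so there is a conditional expectation from the bounded operators on $N$ onto $\cN$. Applying it to $\eta$ and using the Schwarz inequality verifies the criterion at every rank and noise level, in agreement with the one-matrix theory. For $k\ge2$ this argument is unavailable, and we instead approximate $\eta$ on the subspaces where the $\Gamma_a$ are large.

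The results also have other limits. They assume Gaussian noise and a fixed finite family of patterns. The constant $\epsilon(\kappa)$ is not explicit, and we give no convergence rates in $n$, $D$ or $m$. Theorem \ref{thm:poly} concerns fixed degrees only. Finally, the size of $\mathcal W_D$ grows like $k^D$. A provably convergent iteration for \eqref{constraints}--\eqref{eq} would give a more practical method.

\appendices
\section{Proof of Theoretical Results}

\subsection{Proof of theorems and corollaries}

We first introduce the operators used in the proofs. Put $y=\bX+\sigma\ell$, so that $\bY=y+\sigma\ell^*$. For $s,t\in S_a$ define the \emph{shift} $T_{st}=\mu_a^{-1}\ell^*e_{ts}$. Then
\[
(T_{st}f)[\omega]=f[e_{st}z\omega],\qquad \ell^*=\sum_a\mu_a\sum_{s\in S_a}T_{ss}.
\]
Let $H_a=\bigoplus_{s\in S_a}E_{v(s)}H$ and $H_a'=\bigoplus_{s\in S_a}E'_{v(s)}H$. We use the same notation for subspaces of $H$, as in $N_a$ and $K_a$. For $f\in H$, let $f^{[s]}\in H_a$ have entry $E_{v(s)}f$ in slot $s$ and zero in the other slots. For $F\in H_a$, $G\in H_a'$ and $x\in\R^{S_a}$ define
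\begin{align*}
(\pi_aF)_s&=\sum_tF_t[e_{ts}], & (B_aF)_s&=\sum_tT_{ts}F_t,\\
(\iota_ax)_s&=x_sE_{v(s)}\Omega, & (L_aG)_s&=E_{v(s)}\Big(yG_s-\sum_tA_{st}G_t\Big).
\end{align*}
These are bounded maps $(\pi_a,B_a):H_a\to\R^{S_a}\oplus H_a'$ and $(\iota_a,L_a):\R^{S_a}\oplus H_a'\to H_a$.

\begin{lemma}\label{lem:alg}
The following statements hold.
\begin{enumerate}
\item[(a)] $\pi_a\iota_a=I$, $B_a\iota_a=0$, $\pi_aL_a=0$ and $B_aL_a=\sigma I$. For $F\in H_a$,
\begin{equation}\label{energy}
\sum_{s,t\in S_a}\ip{F_s}{e_{st}F_t}=\mu_a\big(|\pi_aF|^2+\|B_aF\|^2\big).
\end{equation}
\item[(b)] $N\subset K$. Both spaces are invariant under $y$, the $E_v$, the shifts, and left and right multiplication by $\cN$. Every $F\in K_a$ satisfies
\begin{equation}\label{taylor}
F=\iota_a\pi_aF+\sigma^{-1}L_aB_aF .
\end{equation}
\item[(c)] Let $Q=K\ominus N$. For $f\in Q$ and $b\in\cN$, we have $P_QT_{st}(fb)=(P_QT_{st}f)\,b$.
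\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
By Lemma \ref{lem:alg}, the map $R_a=(\pi_a,B_a):N_a\to\R^{S_a}\oplus N_a'$ is a bijection with inverse $(\iota_a,\sigma^{-1}L_a)$. By \eqref{energy}, $\Gamma_a=\mu_aR_a^*R_a$ on $N_a$. Hence $\Gamma_a$ is invertible.

Let $\eta=P_Ny^*|_N$, the adjoint of $y|_N$. The adjoint of $L_a:N_a'\to N_a$ is given by $(L_a^\dagger F)_t=\eta F_t-\sum_sA_{ts}F_s$. The formula for $R_a^{-1}$ gives
\begin{equation}\label{adj}
\sigma^2\mu_a\Gamma_a^{-1}=\sigma^2\iota_a\iota_a^*+L_aL_a^\dagger,\qquad L_a^\dagger\Gamma_a=\sigma\mu_aB_a .
\end{equation}
Expanding the product,
\[
(L_aL_a^\dagger F)_s=E_{v(s)}\Big(\eta^*\eta F_s-\sum_tA_{st}(\eta+\eta^*)F_t+\sum_t(A^2)_{st}F_t\Big).
\]
Since $y+y^*=\bX+\bY$, we have $\eta+\eta^*=\bM+\bY$. This proves \eqref{eq} with
\begin{equation}\label{lambda}
\Lambda_v=\sigma^2\ip{\cdot}{E_v\Omega}E_v\Omega+E_v\eta^*\eta E_v .
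\end{equation}
This operator is positive and does not depend on $a$. It belongs to $\cN$ because every other term in a diagonal entry of \eqref{eq} does.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq}, the diagonal entries of $\sigma^2\mu_a\Gamma_a^{-1}$ are $\Lambda_0+\sum_ja_j^2I$ and, for $a_j>0$, $\Lambda_j+a_j^2I$. Its only other nonzero entries are $-a_j(Y_j+M_j)$ and their transposes. Take the Schur complement onto the slot in block $0$. The last claim follows from the linearity of $\mathcal E$.
\end{proof}

The next lemma constructs the operator $b$. Fix a subfamily $\cP_1\subset\cP$ and put $\varepsilon=\max_{a\in\cP_1}\sigma^2\mu_a$. For $a\in\cP_1$, let $\cV_a\subset N_a$ be the spectral subspace on which $\Gamma_a\ge(\sigma^2\mu_a)^{3/4}$. Let
\[
\cV=\bigoplus_{a\in\cP_1}\bigoplus_{t\in S_a}\cV_a .
\]
An element of $\cV$ is a family $\mathbf F=(F^t)_t$, with one tuple $F^t\in\cV_a$ for each slot $t\in S_a$. Define
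\[
\cU\mathbf F=\sum_tF^t_t\in N,\qquad (\tilde A\mathbf F)^u=\sum_tA_{ut}F^t,\qquad (\tilde\Gamma\mathbf F)^t=\Gamma_aF^t .
\]
Let $\tilde E_v$ keep the components $F^t$ with $v(t)=v$. Then $E_v\cU=\cU\tilde E_v$.

\begin{lemma}\label{lem:b}
Let $\sigma\le\bar\sigma$. There are $C$ and $\varepsilon_0>0$, depending only on $\cP$, the $c_j$ and $\bar\sigma$, such that the following holds for $\varepsilon\le\varepsilon_0$. The map $\cU$ is an isomorphism onto a closed subspace $\cS\subset N$, with $\|\cU\|,\|\cU^{-1}\|\le C$. The operator $b=\cU\tilde A\,\cU^{-1}P_\cS$ belongs to $\cN$ and satisfies
\begin{equation}\label{bbounds}
\|b-\eta P_\cS\|\le C\varepsilon^{1/8},\qquad \|\Xi_a(b)\|\le C\sigma^2\varepsilon^{1/2}\quad(a\in\cP_1).
\end{equation}
Moreover, $\Gamma_+=\sum_{a\in\cP_1}\sum_{t\in S_a}\Gamma_{tt}$ satisfies
\begin{equation}\label{gplus}
\|\Gamma_+-\cU\tilde\Gamma\cU^*\|\le C\varepsilon^{3/4},
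\end{equation}
and every $F\in\cV_a$ satisfies
\begin{equation}\label{soft}
\sigma^2|\iota_a^*F|^2+\|L_a^\dagger F\|^2\le\varepsilon^{1/4}\|F\|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1--4 verify the hypothesis of Proposition \ref{prop:cert}. Step 5 deduces the theorem.

\emph{Step 1: small noise.} Apply Lemma \ref{lem:b} with $\cP_1=\cP$ and $\bar\sigma=1$. Since $\mu_a\le\max_vc_v$, we have $\varepsilon\le C\sigma^2$. Hence $\|\Xi(b)\|\le C\sigma^3\le\sigma^2$ for all $\sigma$ below a constant $\sigma_-$.

\emph{Step 2: large noise.} Each block $v$ has a slot whose pattern $a'$ satisfies $\mu_{a'}\ge1/C$. Since $\Gamma_{a'}\preceq|S_{a'}|I$, the corresponding diagonal entry of \eqref{eq} gives $\Lambda_v\succeq(\sigma^2/C-C)E_v$. Also $\|\bY+\bM\|\le C(1+\sigma)$. For large $\sigma$, \eqref{eq} therefore gives $\Gamma_a\preceq C\mu_aI$ for every $a$. Hence $\|\Xi(0)\|\le C\le\sigma^2$ for all $\sigma$ above a constant $\sigma_+$.

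\emph{Step 3: small rank, reduction to a spectral gap.} Fix $\kappa$, and suppose that no $\epsilon(\kappa)$ makes the criterion hold throughout (i). Then there is a sequence of parameters $(\mu,\sigma)$ for which the criterion fails, with $\mu_a\to0$ and $|\sigma-\sigma_a|\ge\kappa$ for all non-null $a$. By Steps 1 and 2, we may assume that $\sigma\to\sigma_\infty\in[\sigma_-,\sigma_+]$. All null patterns are present, and $\mu_{0_v}\to c_v$. In Steps 3 and 4, $o(1)$ refers to this sequence, and operator errors are in operator norm.

Apply Lemma \ref{lem:b} with $\cP_1$ equal to the set of non-null patterns. Put $\Gamma_0=I-\Gamma_+$, so that $\Gamma_{0_v}=\Gamma_0E_v$. For a null pattern $L^\dagger_{0_v}=\eta$. Thus \eqref{adj} and \eqref{energy} give
\[
\|\eta\Gamma_0E_vg\|^2\le\sigma^2\mu_{0_v}\ip{E_vg}{\Gamma_0E_vg},\qquad g\in N .
\]
The projector $P_\cS$ commutes with each $E_v$. By \eqref{gplus}, it commutes with $\Gamma_0$ up to $o(1)$. Using \eqref{bbounds}, we obtain for $f\in N$ and $g=P_\cS f$
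\begin{equation}\label{null}
\|b\,\Gamma_0E_vf\|^2\le\sigma^2\mu_{0_v}\ip{E_vg}{\Gamma_0E_vg}+o(1)\|f\|^2 .
\end{equation}
Dividing by $\mu_{0_v}$ and summing over $v$ bounds the null terms of $\Xi(b)$. The other terms are $o(1)$ by \eqref{bbounds}. Therefore
\[
\Xi(b)\preceq\sigma^2\big(P_\cS-\cU\tilde\Gamma\cU^*\big)+o(1).
\]
Suppose that $\tilde\Gamma\succeq\gamma I$ along a subsequence, for some $\gamma\in(0,1)$. Since $\cU\cU^*\succeq P_\cS/C$, this gives $\Xi(b)\preceq\sigma^2(1-\gamma/C)I+o(1)$, and the criterion would hold. After passing to a subsequence, there are therefore a fixed non-null pattern $a$ and unit vectors $F\in\cV_a$ with
\begin{equation}\label{nogap}
\ip{F}{\Gamma_aF}\to0 .
\end{equation}

\emph{Step 4: the gap can close only at a critical level.} Consider symmetric matrices $G=\bigoplus_vG_v$ indexed by $S_a$ and block diagonal with respect to $v(\cdot)$. On them define the positive map
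\[
\cT(G)_v=c_v^{-1}(A_aGA_a)_v .
\]
It exchanges block $0$ with the other blocks. Its square acts on block $0$ by $G_0\mapsto\sum_jc_j^{-1}a_ja_j^TG_0a_ja_j^T$. This last map is self-adjoint and completely positive, so its norm is attained at a positive semidefinite eigenmatrix. By \eqref{crit}, the spectral radius of $\cT$ is $\sigma_a^2$. We show that it also equals $\sigma_\infty^2$, which is a contradiction.

For the lower bound, let $G_{tu}=\ip{F_t}{F_u}$. This matrix is block diagonal and positive semidefinite, with trace one. Write $F_x=\sum_tx_tF_t$. Since $\Gamma_{0_v}\preceq E_v$, equation \eqref{eq} for $0_v$ gives $\Lambda_v\succeq\sigma^2\mu_{0_v}E_v$. For $x$ supported in block $v$, \eqref{lambda} and \eqref{soft} then yield
\[
\sigma^2\mu_{0_v}\|F_x\|^2\le\sigma^2\ip{F_x}{E_v\Omega}^2+\|\eta F_x\|^2=\|F_{Ax}\|^2+o(1).
\]
Any limit point of $G$ therefore satisfies $\cT(G)\succeq\sigma_\infty^2G$. Iterating this inequality gives $\sigma_a\ge\sigma_\infty$.

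For the upper bound, note that $\cU^*:\cS\to\cV$ is an isomorphism with uniform bounds. For $x\in\R^{S_a}$ define $\varphi_x\in\cS$ by $(\cU^*\varphi_x)^t=x_tF$ for $t\in S_a$, with all other components zero. Define $G'$ by $x^TG'x'=\ip{\varphi_x}{\varphi_{x'}}$. Then $I/C\preceq G'\preceq CI$. If $x$ is supported in block $v$, then $\varphi_x\in E_vN$, so $G'$ is block diagonal.

The definition of $b$ gives $b^*\varphi_x=\varphi_{Ax}$. By \eqref{gplus} and \eqref{nogap}, $\ip{\varphi_x}{\Gamma_+\varphi_x}\to0$, and hence $\Gamma_0\varphi_x=\varphi_x+o(1)$. For $x$ supported in block $v$ and any $x'$, \eqref{null} now gives
\[
x'^TA_aG'x=\ip{\varphi_{x'}}{b\varphi_x}\le\sigma\sqrt{c_v}\,\|\varphi_{x'}\|\,\|\varphi_x\|+o(1).
\]
Pass to a limit point of $G'$ and choose $x'=G'^{-1}A_aG'x$. This gives
\[
(G'x)^TA_aG'^{-1}A_a(G'x)\le\sigma_\infty^2c_v\,x^TG'x .
\]
Thus $\cT(G'^{-1})\preceq\sigma_\infty^2G'^{-1}$. Since $G'^{-1}$ is positive definite, $\sigma_a\le\sigma_\infty$. This completes the contradiction.

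\emph{Step 5: the risk.} Use the Haar prior, and put $\bar P=\E[P\mid Y]$. By Proposition \ref{prop:cert}, each $\E[e_{st}\mid Y]$ is approximated by the polynomials that approximate $\Gamma_{st}$. Since $P$ is a fixed linear combination of the $e_{st}$ and $W_D\to W$, this proves \eqref{post}.

Let $\mathrm{KF}_r$ denote the sum of the $r$ largest eigenvalues. For any estimator $\tilde U$, the Bayes risk satisfies
\begin{equation}\label{bayes}
\E\|\sin\Theta(U_r,\tilde U)\|_F^2=r-\E\tr(\bar P\tilde U\tilde U^T)\ge r-\E\,\mathrm{KF}_r(\bar P).
\end{equation}
The function $\mathrm{KF}_r$ is $\sqrt r$-Lipschitz in Frobenius norm. By Proposition \ref{prop:path}, the spectral distribution of $W_D(Y)$ converges, with its second moment, to that of $W_D$. Together with \eqref{post}, this gives $n^{-1}\E\,\mathrm{KF}_r(\bar P)\to\int_0^\rho\lambda_W$. The minimax risk is thus at least $\mathcal R-o(1)$.

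For $\hat U=\hat U_{D,m}$, the excess over the lower bound in \eqref{bayes} is the expectation of
\[
\mathrm{KF}_r(\bar P)-\tr(\bar P\hat U\hat U^T)\le\min\big\{r,\ 2\sqrt r\,\|\bar P-\hat W_{D,m}\|_F\big\}.
\]
The proof of Theorem \ref{thm:poly} shows that $n^{-1/2}\|\hat W_{D,m}-W_D(Y)\|_F\to0$ in probability as $n\to\infty$ and then $m\to\infty$. By \eqref{post}, the excess divided by $r$ vanishes in the iterated limit. The algorithm is equivariant, so its risk is constant on $\mathscr F_n$ and equals its Bayes risk. This proves \eqref{upper} and \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For $w\in\mathcal W_D$, the top-degree component of $w\Omega$ is a nonzero sum of paths that visit the blocks in the order prescribed by $w$. These components are orthogonal for different $w$. Hence the limit $G$ of $\hat G$ is positive definite.

By Proposition \ref{prop:path}, $\hat\beta$ converges in probability to the coefficients of the least-squares fit of $q_m(X)$ on $\mathcal W_D$. As $m\to\infty$, these converge to the coefficients of $W_D$, which is self-adjoint. The products in $\bigcup_D\mathcal W_D$ span a dense subspace of $E_0NE_0$, so $W_D\to W$. Since $\|(P-W)\Omega\|^2=\rho-\tau(W^2)$, the claim about $\hat W_{D,m}$ follows. The estimator $W_D(Y)\in\mathscr D_D$ gives the upper bound in the first claim.

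For the lower bound, average $\tilde P$ over the rotation group. This preserves its degree and does not increase its maximum risk, so we may assume that $\tilde P$ is equivariant. By the first fundamental theorem for orthogonal groups \cite{procesi}, an equivariant polynomial is a combination of products of the $Y_jY_j^T$ with invariant polynomial coefficients. Thus
\[
h:=\tilde P-W_D(Y)=\sum_{w\in\mathcal W_D}\gamma_ww ,
\]
where each $\gamma_w$ is a scalar polynomial of degree at most $2D$ in the data.

Gaussian hypercontractivity \cite{janson} gives $\E|\gamma|^4\le C_D(\E|\gamma|^2)^2$. Since $\hat G\to G$ in $L^2$,
\[
\|h\|_n^2=\E\,\gamma^T\hat G\gamma\ge\big(\lambda_{\min}(G)-o(1)\big)\E|\gamma|^2 .
\]
Let $g=P-W_D(Y)$. For each $w\in\mathcal W_D$ we have $n^{-1}\tr(g^Tw)\to0$ in $L^2$. Hence $|\ip{g}{h}_n|=o(1)\|h\|_n$, uniformly in $h$. It follows that
\[
\|\tilde P-P\|_n^2=\|h-g\|_n^2\ge\|g\|_n^2-o(1).
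\]
Let $n\to\infty$ and then $D\to\infty$.
\end{proof}

\subsection{Proof of propositions}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Each summand of $\omega_n$ is a product of distinct independent Gaussian entries, placed at one matrix position. The monomial and the position determine the path and its copies. This gives orthogonality. Counting the copies gives $\|\omega_n\|_n^2\to\prod_l\mu_{a^l}$.

Clearly $e_{st}\omega_n=(e_{st}\omega)_n$. We claim that
\begin{equation}\label{step}
\|\bZ\omega_n-(\ell\omega+\ell^*\omega)_n\|_n\to0 .
\end{equation}
Multiplication by $\bZ$ adds a factor $\bZ_{(s,i),(s_0,i_0)}$ and a sum over $(s,i)$. The terms in which $i$ is a new copy give $(\ell\omega)_n$.

The new factor repeats an existing one only if $d\ge1$, $s_0=t_0$ and $(s,i)=(s_1,i_1)$. In that case write its square as $1/n$ plus a centered term. Summing $1/n$ over $i_0$ gives $(1+o(1))(\ell^*\omega)_n$.

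There remain $O(n^{d+1})$ terms. Each is a Hermite monomial of degree $d+1$ with second moment $O(n^{-d-1})$. A monomial determines the set of copies involved, so it occurs a bounded number of times. The remainder therefore has squared norm $O(1/n)$. This proves \eqref{step}.

For a matrix $F$ with polynomial entries of bounded degree, hypercontractivity and $\sup_n\E\|\bZ\|^4<\infty$ give $\|\bZ F\|_n\le C\|F\|_n$. Induction on the degree of $q$ now gives $\|q^{(n)}-(q\Omega)_n\|_n\to0$. Finally, $\tr\omega_n=0$ when $d\ge1$, because $i_0\ne i_d$. This gives the convergence of traces.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rel}]
Put $f_n[\omega]=\ip{F_n}{\omega_n}_n/\|\omega_n\|_n^2$. By Bessel's inequality and a diagonal argument, these coefficients converge along a subsequence to those of some $f\in H$. It suffices to show that $f_n$ satisfies each relation \eqref{rel} exactly for large $n$.

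The function $\bar F(\bX')=\E F_n(\bX'+\sigma\bZ)$ is smooth and equivariant on the space of symmetric dilations. For two basis indices $\nu,\nu'$ in adjacent blocks, put $h_{\nu,\nu'}=\mathsf u_\nu\mathsf u_{\nu'}^T+\mathsf u_{\nu'}\mathsf u_\nu^T$. Gaussian integration by parts gives
\begin{equation}\label{deriv}
f_n[\omega]=\sigma^d\,\big(\partial^d\bar F(\bX)[h_1,\dots,h_d]\big)_{(s_0,i_0),(t_d,i_d)},\qquad h_l=h_{(t_{l-1},i_{l-1}),(s_l,i_l)} .
\end{equation}
Here $i_0,\dots,i_d$ are any distinct copies. The choice does not matter, because permuting the copies of a pattern fixes $\bX$.

Assign distinct copies to all letters of $\alpha e_{ss'}$ and $e_{tt'}\beta$. Let $i$ be the copy assigned to $e_{ss'}$ and $i'$ the copy assigned to $e_{tt'}$. Let $h_1,\dots,h_d$ be the directions attached to the symbols $z$ in $\alpha$ and $\beta$. Since $v(s')=v(t)$, the matrix
\[
T=\mathsf u_{s',i}\mathsf u_{t,i'}^T-\mathsf u_{t,i'}\mathsf u_{s',i}^T
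\]
generates a rotation within one block. Write $\operatorname{ad}(x)=Tx-xT$. Equivariance gives $\partial\bar F(\bX')[\operatorname{ad}\bX']=\operatorname{ad}\bar F(\bX')$. Differentiating at $\bX$ in the directions $h_1,\dots,h_d$, we get
\begin{equation}\label{ward}
\partial^{d+1}\bar F[h_1,\dots,h_d,\operatorname{ad}\bX]+\sum_l\partial^d\bar F[h_1,\dots,\operatorname{ad}h_l,\dots,h_d]-\operatorname{ad}\big(\partial^d\bar F[h_1,\dots,h_d]\big)=0 .
\end{equation}
Take the entry whose row is the first index of $\alpha e_{ss'}$ and whose column is the last index of $e_{tt'}\beta$. We have
\[
\operatorname{ad}\bX=\sum_uA_{tu}h_{(s',i),(u,i')}-\sum_uA_{s'u}h_{(u,i),(t,i')} .
\]
By \eqref{deriv}, the first term of \eqref{ward} is $\sigma^{-d-1}$ times the right side of \eqref{rel}.

For the other terms, use $T\mathsf u_{s,i}=-\delta_{ss'}\mathsf u_{t,i'}$ and $T\mathsf u_{t',i'}=\delta_{tt'}\mathsf u_{s',i}$. The last direction in $\alpha$ contributes $-\sigma^{-d}\delta_{ss'}f_n[\alpha e_{tt'}\beta]$. The first direction in $\beta$ contributes $\sigma^{-d}\delta_{tt'}f_n[\alpha e_{ss'}\beta]$. If $\alpha$ or $\beta$ is empty, the same contribution comes instead from the last term of \eqref{ward}. All other contributions vanish, since they involve no index in copy $i$ or $i'$. This is \eqref{rel}.
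\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
Put $\xi=P_Q\bX\Omega$. Since $J$ preserves $K$, $N$ and $\bX\Omega$, we have $J\xi=\xi$. We first show that $\xi=0$.

Fix $t\in S_a$ and consider the tuple of degree-zero paths $\mathbf e=(e_{st})_{s\in S_a}\in H_a$. The adjoint of $L_a$ on the full space is $(L_a^*F)_u=y^*F_u-\sum_sA_{us}F_s$. Since $\ell^*$ kills degree zero and $\bX e_{ut}=\sum_sA_{us}e_{st}$, we have $L_a^*\mathbf e=0$.

Let $G\in Q_a'$. Then $L_aG\in K_a$, so
\[
0=\ip{\mathbf e}{L_aG}=\ip{L_a^*P_N\mathbf e}{G}+\ip{\mathbf e}{P_QL_aG}.
\]
The entries of $P_N\mathbf e$ are $\Gamma_{st}\Omega$. Since $\ell^*N\subset N$ and $P_Q$ commutes with right multiplication by $\cN$,
\[
P_Q(L_a^*P_N\mathbf e)_s=P_Q(\bX\Gamma_{st}\Omega)=\xi\,\Gamma_{st}.
\]
Now take $f\in Q$, $u\in S_a$ and $G=P_QB_af^{[u]}$. By \eqref{taylor} and $L_aN_a'\subset N_a$, we have $P_QL_aG=\sigma f^{[u]}$. We have proved
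\begin{equation}\label{key}
\sigma\ip{e_{ut}}{f}=-\sum_{s\in S_a}\ip{\xi\,\Gamma_{st}}{P_QT_{us}f},\qquad f\in Q .
\end{equation}

Since $\xi b\in Q$ is orthogonal to $\Omega$,
\[
\|\xi\|^2=\ip{\bX\Omega}{\xi}-\ip{\Omega}{\xi b}=\sum_{u,t}A_{ut}\ip{e_{ut}}{\xi}-\sum_u\ip{e_{uu}}{\xi b}.
\]
Apply \eqref{key} to each term and use Lemma \ref{lem:alg}(c). With $\Theta_{us}$ as in \eqref{xi}, this gives
\[
\sigma\|\xi\|^2=\sum_a\sum_{u,s\in S_a}\ip{\xi\,\Theta_{us}^*}{P_QT_{us}\xi}.
\]
Let $\xi_0$ be the degree-zero part of $\xi$. By the definition of the shifts,
\[
\sum_a\mu_a\sum_{u,s\in S_a}\|T_{us}\xi\|^2=\|\xi\|^2-\|\xi_0\|^2 .
\]
Also $\|\xi\,\Theta_{us}^*\|=\|\Theta_{us}\xi\|$, because $J\xi=\xi$. The Cauchy--Schwarz inequality and the hypothesis give
\[
\sigma^2\|\xi\|^4\le\ip{\xi}{\Xi(b)\xi}\big(\|\xi\|^2-\|\xi_0\|^2\big)\le\sigma^2\|\xi\|^2\big(\|\xi\|^2-\|\xi_0\|^2\big).
\]
Hence $\xi_0=0$. But $\bX\Omega$ has degree zero, so $\|\xi\|^2=\ip{\bX\Omega}{\xi_0}=0$. By \eqref{key}, every $e_{st}$ is then orthogonal to $Q$. That is,
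\begin{equation}\label{KN}
P_Ke_{st}=\Gamma_{st}\Omega .
\end{equation}

The posterior mean $F_n=\E[e_{st}\mid Y]$ is equivariant and has operator norm at most one. By equivariance, the inner products below are the same under the Haar prior and at any fixed signal. Take a subsequence and $f\in K$ as in Proposition \ref{prop:rel}. For every polynomial $q$ in $\bY,E_0,\dots,E_k$, Proposition \ref{prop:path} gives
\[
\ip{f}{q\Omega}=\lim\ip{F_n}{q^{(n)}}_n=\lim\ip{e_{st}}{q^{(n)}}_n=\ip{\Gamma_{st}\Omega}{q\Omega}.
\]
Thus $P_Nf=\Gamma_{st}\Omega$. By \eqref{KN},
\[
\|F_n\|_n^2=\ip{F_n}{e_{st}}_n\to\ip{f}{e_{st}}=\ip{f}{\Gamma_{st}\Omega}=\|\Gamma_{st}\Omega\|^2 .
\]
Expanding $\|F_n-q^{(n)}\|_n^2$ gives the stated limit along this subsequence. The limit does not depend on the subsequence, which completes the proof.
\end{proof}

\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
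(a) For any $u\in S_a$, the definitions give
\[
\sum_te_{ut}F_t=\sum_s\big((\pi_aF)_s\,e_{us}+e_{us}z(B_aF)_s\big).
\]
Taking squared norms proves \eqref{energy}. For $F=\iota_ax$, the left side is $\sum_sx_se_{us}$. For $F=L_aG$, use $e_{us}\bX=\sum_tA_{st}e_{ut}$ and the symmetry of $A$. The terms containing $A$ cancel, and the left side becomes $\sigma\sum_se_{us}zG_s$. Comparing coefficients proves the four identities.

(b) Write out \eqref{taylor} for $F=f^{[s]}$, in slot $s'$ and at the path $e_{tt'}\beta$. The result is \eqref{rel} with $\alpha$ empty. The term $\delta_{tt'}f[e_{ss'}\beta]$ comes from $\iota_a\pi_a$ if $\beta$ is empty, and from $\ell$ otherwise. A nonempty $\alpha$ amounts to applying shifts to $f$ first.

Therefore $f\in K$ if and only if every $f^{[s]}$ satisfies \eqref{taylor} and every $T_{st}f$ lies in $K$. In particular, \eqref{taylor} holds on $K_a$, and $K$ is invariant under the shifts and the $E_v$. By (a), each $E_v\Omega$ lies in $K$.

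Let $f\in K$. Let $G\in K_a'$ have entry $E'_{v(s)}f$ in slot $s$ and zero elsewhere. Then
\begin{equation}\label{induct}
(yf)^{[s]}=L_aG+\sum_tA_{ts}f^{[t]},\qquad B_a(yf)^{[s]}=\sigma G+\sum_tA_{ts}B_af^{[t]} .
\end{equation}
By (a), $L_aG$ satisfies \eqref{taylor}. Hence $yf\in K$.

Let $N^d$ be the span of the vectors $q\Omega$, where $q$ is a polynomial in $y,E_0,\dots,E_k$ of degree at most $d$ in $y$. We have just shown that $N^d\subset K$. By induction from \eqref{induct}, the shifts map $N^d$ into $N^{d-1}$, and so does $\ell^*$. Since $\bY=y+\sigma\ell^*$, replacing $y$ by $\bY$ does not change $N^d$. Thus $N$ is the closure of $\bigcup_dN^d$.

Both $N$ and $K$ are therefore invariant under $y$, the shifts, the $E_v$ and $\bY$, and hence under left multiplication by $\cN$. Both are preserved by $J$, so they are also invariant under right multiplication.

(c) Right multiplication by $\bY$ is $J\bX J+\sigma J\ell J+\sigma J\ell^*J$. On paths, $\ell^*$ commutes with $J\bX J$, $JE_vJ$ and $J\ell^*J$. Its commutator with $J\ell J$ vanishes in positive degree and sends $e_{st}$ to $\delta_{st}\mu_aE'_{v(t)}\Omega\in N$. Hence the commutator of $T_{st}$ with right multiplication by $\bY$ has range in $N$. The compression $P_QT_{st}|_Q$ therefore commutes with right multiplication by the self-adjoint generators of $\cN$, and so with right multiplication by all of $\cN$.
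\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:b}]
For $F\in\cV_a$, the first identity in \eqref{adj} gives
\[
\sigma^2|\iota_a^*F|^2+\|L_a^\dagger F\|^2=\sigma^2\mu_a\ip{F}{\Gamma_a^{-1}F}\le(\sigma^2\mu_a)^{1/4}\|F\|^2 .
\]
This proves \eqref{soft}. In particular,
\begin{equation}\label{intertwine}
\|\eta\,\cU-\cU\tilde A\|\le C\varepsilon^{1/8}.
\end{equation}
We also have $\|\eta\|\le C$, $\|\cU\|\le C$ and $E_v\cU=\cU\tilde E_v$. For each fixed polynomial $q$, it follows that
\[
\|q(\eta,E)\,\cU-\cU\,q(\tilde A,\tilde E)\|\le C_q\varepsilon^{1/8}.
\]

Since $\cP$ is reduced, for $u,t\in S_a$ there is a polynomial $q$ whose value at $A$ and the block projectors is the matrix unit at $(u,t)$. For this $q$, we have $\cU q(\tilde A,\tilde E)\mathbf F=F^t_u$. Hence
\[
\|F^t_u\|\le C\|\cU\mathbf F\|+C\varepsilon^{1/8}\|\mathbf F\| .
\]
Summing over the finitely many pairs $(u,t)$ gives $\|\mathbf F\|\le C\|\cU\mathbf F\|$ when $\varepsilon$ is small. Thus $\cU$ is an isomorphism onto a closed subspace $\cS$.

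The spaces $\cV_a$ are invariant under right multiplication by $\cN$, and $\cU$ and $\tilde A$ commute with it. So do $P_\cS$ and $b$, which gives $b\in\cN$. The first bound in \eqref{bbounds} follows from \eqref{intertwine}.

By construction, $bF_u=\sum_tA_{ut}F_t$ for every $F\in\cV_a$. In other words, $b-A_a$ annihilates $\cV_a$, where $b$ acts on each entry of a tuple. On $\cV_a^\perp$ we have $\|\Gamma_a\|\le(\sigma^2\mu_a)^{3/4}$. Hence, for $f\in N$,
\[
\ip{f}{\Xi_a(b)f}=\frac1{\mu_a}\sum_{s\in S_a}\|(b-A_a)\Gamma_af^{[s]}\|^2\le\frac{C(\sigma^2\mu_a)^{3/2}}{\mu_a}\|f\|^2\le C\sigma^2\varepsilon^{1/2}\|f\|^2 .
\]

Finally, $(\cU^*f)^t=P_{\cV_a}f^{[t]}$. Therefore
\[
(\Gamma_+-\cU\tilde\Gamma\cU^*)f=\sum_{a\in\cP_1}\sum_{t\in S_a}\big(\Gamma_a(I-P_{\cV_a})f^{[t]}\big)_t ,
\]
and \eqref{gplus} follows from the same bound on $\cV_a^\perp$.
\end{proof}

\end{document}
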